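# A Simple Proof That Ordered Gapped Tree Patterns Are Learnable from Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of Arimura, Sakamoto, and Arikawa (2001) that *ordered gapped tree patterns*, OGT, are exactly learnable under the into-matching semantics from equivalence and subset queries. Padding each query with copies of one variable separates the shape of the target from the equalities among its variables, so the two can be learned one after the other. The learner runs in O(n³) time and asks one equivalence query. It needs O(n²) subset queries, where the earlier bound was O(n³). We also show that the theorem does not extend to forests with repeated variables.

**Keywords:** exact learning, subset queries, tree patterns, repeated variables, semi-structured data

## 1 Introduction

Semi-structured documents, such as those written in XML, are ordered labeled trees, and a query on them is often a tree with wildcards. An ordered gapped tree pattern has two kinds of wildcards. A gap stands for a path, and a variable stands for a subtree. Repeating a variable requires two subtrees to be equal.

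The study of tree pattern learning began with Plotkin's least general generalization [10]. Arimura, Ishizaka, and Shinohara [3] learned unions of first-order terms from queries. Amoth, Cull, and Tadepalli [1] treated unordered patterns under the into-matching semantics, in which an instance may have more children than the pattern asks for. Matsumoto and Shinohara [7] learned string patterns from a positive example and membership queries. Building on the last two works, Arimura, Sakamoto, and Arikawa [4, 5] introduced OGT. Their main theorem [4, Theorem 10] gives a learner for OGT over an infinite alphabet with O(n³) time, O(1) equivalence queries (EQ), and O(n³) subset queries (SQ). Here n is the size of the first counterexample.

Their proof alternates three generalization procedures until nothing changes. It rests on properties of the generalization order, a classification into five cases of the ways a hypothesis can be too specific, and a potential function.

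In this paper, we prove the theorem with a different learner that needs none of this. It has three stages, each run once and each with an explicitly described output:

1. find the target without its variable leaves;
2. find where the variable leaves are;
3. find which of them carry the same variable.

The first two stages are greedy searches, and the third rests on one counting argument. Avoiding the generalization order also repairs the result. With repeated variables, into-matching is not transitive, and the algorithm printed in [4] can get stuck (Section 2.2).

Several tools are borrowed. Greedy deletion guided by queries appears in [1, 4, 6, 7], and replacing variables by new constants is standard. Placing a new variable beside the occurrences of an old one is the partition technique of [1], adapted to ordered trees in [4]. The product in Section 3.5 is Plotkin's [10]. What we add is the separation into stages by padding (Lemmas 3 and 5) and the count in Lemma 6. No earlier result is used without proof.

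Section 2 fixes the definitions, and Section 3 proves the theorem. Section 4, which is independent of that proof, deals with forests. Section 5 concludes.

## 2 Preliminaries

We use three disjoint infinite sets of labels: *constants* Σ, *gaps* Γ, and *variables* **X**.

### 2.1 Ordered tree patterns

All trees are finite, nonempty, ordered, and labeled. We write |t| for the number of nodes of t and t/v for the subtree at node v. A *pattern*, or member of OGT, is a tree whose internal nodes carry constants or pairwise distinct gaps and whose leaves carry constants or variables. Variables may be repeated. A *constant tree* carries only constants.

For a non-root node v, the tree delete(t, v) is obtained by removing v and putting its children, in order, in its place. The tree change(t, v, c) is obtained by giving v the label c.

### 2.2 Matching semantics

The following is Definition 1 of [4], with its clauses on children and on gaps combined.

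**Definition 1** A tree s *matches* a tree t if there is a map φ from the nodes of s to the nodes of t, called a *matching*, with these properties.

1. The root goes to the root.
2. If u has children u₁, …, uₖ, then φ(u) has distinct children v₁, …, vₖ, in this left-to-right order, such that φ(uᵢ) lies in t/vᵢ. Moreover φ(uᵢ) = vᵢ unless uᵢ carries a gap.
3. A node with a constant goes to a node with the same constant.
4. Leaves with the same variable go to roots of identical subtrees.

The *language* L(p) of a pattern p is the set of constant trees that p matches.

**Lemma 1** *A matching φ from s to t is one-to-one. If |s| = |t|, it is the unique isomorphism of the underlying ordered trees. Conditions 1–3 survive the deletion of any node outside the image of φ.*

**Proof:** By condition 2, φ preserves the relations "is a proper ancestor of" and "lies to the left of". Any two distinct nodes stand in exactly one of these relations, in one direction, and the relations determine the ordered tree. This gives the first two claims. Deleting an unused node matters only if it is the node vᵢ chosen for a gap node uᵢ. Then the child of vᵢ whose subtree contains φ(uᵢ) takes over its role. ■

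**Lemma 2** *Let p and t be patterns, where t has no gaps.*

*(a) If L(t) ⊆ L(p), then p matches t.*

*(b) If a matching φ from p to t sends variable leaves to variable leaves, then L(t) ⊆ L(p).*

**Proof:** (a) Rename the variables of t, one-to-one, to constants occurring in neither p nor t. The result lies in L(t), so p matches it. The same map is a matching into t.

(b) Let ψ be a matching from t to a constant tree. Since t has no gaps, ψ sends children to children in order, so ψ∘φ satisfies conditions 1–3. Equal variables of p go under φ to equal variables of t, and these go under ψ to identical subtrees. ■

**Remark.** The hypothesis on variable leaves in (b) is needed. The pattern p = f(x,x,y,y) matches w = f(a,a,b,b), and w matches f(a(a),a,b,b) ∉ L(p). This contradicts [4, Lemma 2, items 1 and 4]. Given this target and example, the partition step of [4] looks for a leaf whose deletion from f(a,z,a,z,b,b) or f(a,a,b,z,b,z) gives a subset of L(p). There is none, because the constant leaves can be extended to pairwise different subtrees. So the algorithm has to change along with the proof.

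### 2.3 Learning model

We work in Angluin's exact learning model [2]. Let p be the target. The query EQ(t) returns *yes* if L(t) = L(p), and otherwise a tree in the symmetric difference. As in [4], there is a hypothesis ⊥ with empty language, so EQ(⊥) returns a member of L(p). The query SQ(t) tells whether L(t) ⊆ L(p). If so, we say that t is *accepted*. A membership query (MQ) asks whether p matches a given constant tree. An entailment membership query (EntMQ) asks whether p matches a given pattern.

The learner must output a pattern with language L(p). As in the bounds of [4], an oracle call costs one step. We also count the time spent building and editing the trees that are queried.

## 3 Learning Ordered Gapped Tree Patterns

### 3.1 Outline of the algorithm

The learner is shown in Fig. 1. Its second line settles the case in which p is a single variable, so we assume from now on that it is not.

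```
Algorithm LEARN
  w := the counterexample to EQ(⊥);  n := |w|;
  if the one-node pattern x is accepted then return x;
  c := a constant that does not occur in w;
  t := Shrink(w);
  q := Prune(pad(t));
  q := Partition(q);
  return q with each label c replaced by a gap of its own;
```
*Figure 1: A learner for OGT using EQ and SQ*

The *skeleton* s of p is p with its variable leaves removed. It may have gaps at leaves, but Definition 1 still applies to it. Since p matches w, we have |p| ≤ n, the skeleton s matches w, and c does not occur in p.

Let p° and s° be p and s with every gap replaced by c. We shall see that Shrink finds s°, Prune finds p° up to identifications of variables, and Partition finds p°. No query contains a gap, so Lemma 2 applies to all of them.

### 3.2 Padding of ordered trees

Let t be a constant tree. We obtain pad(t) by attaching, at every node of t, a block of n leaves labeled x before, between, and after its children. A leaf of t receives one block. For example,

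pad(f(a,b)) = f(xⁿ, a(xⁿ), xⁿ, b(xⁿ), xⁿ).

A constant node of p cannot be mapped to a variable leaf. Neither can a gap node, since it has a child. Hence:

(∗) *If q arises from a constant tree t by attaching variable leaves, then every matching from p to q restricts to a matching from s to t.*

**Lemma 3** *The pattern pad(t) is accepted if and only if s matches t.*

**Proof:** The "only if" part is Lemma 2(a) followed by (∗). Conversely, let φ be a matching from s to t. A node u of p has fewer than n variable children, so the blocks at φ(u) have room for them in the required positions. This extends φ to a matching from p to pad(t) that sends every variable leaf to an x-leaf. Now apply Lemma 2(b). ■

### 3.3 The shrinking algorithm

Lemma 3 provides an oracle for s, a tree without variables. The procedure in Fig. 2 uses it greedily.

```
Procedure Shrink(t)
  while pad(delete(t,v)) is accepted for some non-root node v do
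    t := delete(t,v);
  for each node v of t do
    if pad(change(t,v,c)) is accepted then t := change(t,v,c);
  return t;
```
*Figure 2: Finding the skeleton*

**Lemma 4** *Shrink(w) returns s°.*

**Proof:** By Lemma 3, s matches t throughout. As long as |t| > |s|, a matching misses some non-root node, and by Lemma 1 this node can be deleted. So the while loop ends with |t| = |s|, and then t has the shape of s. By Lemma 1, s matches a tree of this shape exactly when the two agree at the constant nodes of s. Since c does not occur in s, the for loop relabels precisely the positions of the gaps. ■

### 3.4 The pruning algorithm

A *filling* is a pattern obtained from s° by attaching variable leaves. A *quotient* is a pattern obtained from p° by renaming variables, where distinct variables may receive the same name. A filling *contains* a quotient if deleting zero or more of its variable leaves turns it into that quotient.

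```
Procedure Prune(q)
  for each variable leaf v of q do
    if delete(q,v) is accepted then q := delete(q,v);
  return q;
```
*Figure 3: Finding the variable leaves*

**Lemma 5** *A filling q is accepted if and only if it contains a quotient. In that case Prune(q) is a quotient.*

**Proof:** If q contains a quotient, the natural map from p onto that quotient is a matching as in Lemma 2(b), so q is accepted.

Conversely, if q is accepted, Lemma 2(a) gives a matching φ from p to q. By (∗) and Lemma 1, φ maps s isomorphically onto s°. All nodes of s° are thus taken, so variable leaves must go to variable leaves. Equal variables go to equal variables by condition 4. Deleting the unused leaves makes φ an isomorphism, and so leaves a quotient.

The output of Prune is accepted, so it contains a quotient. If it had a variable leaf v outside this quotient, the tree queried at the turn of v would have contained the quotient too, and v would have been deleted. ■

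### 3.5 The partitioning algorithm

Number the variable leaves of p, and of each quotient, 1, …, k from left to right. Write q[i] for the variable at leaf i of q. The quotients are exactly the relabelings q of these leaves of p° by variables such that

p[i] = p[j] implies q[i] = q[j].

For quotients q and q′, let q × q′ carry at leaf i a variable named by the pair (q[i], q′[i]). This *product* is again a quotient.

Suppose that i < j and q[i] = q[j] = x, and let y be a new variable. The filling split(q, i, j) is obtained by relabeling leaf i with y, leaving leaf j alone, and inserting a y-leaf as the next sibling of every other x-leaf. For example, if q = f(x,x,x,x), then split(q, 1, 3) = f(y,x,y,x,x,y).

```
Procedure Partition(q)
  for all 1 ≤ i < j ≤ k do
    while q[i] = q[j] and split(q,i,j) is accepted do
      q := q × Prune(split(q,i,j));
  return q;
```
*Figure 4: Separating the variables*

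**Lemma 6** *Given a quotient, Partition performs fewer than n updates and returns p° up to a one-to-one renaming of variables.*

**Proof:** By Lemma 5, q remains a quotient. Consider an update in which x = q[i] occurs r times in q, and let q′ = Prune(split(q, i, j)). Call a variable leaf of a tree *heavy* if its variable occurs at least r times in that tree.

In split(q, i, j), each of x and y occurs r − 1 times, and the other variables are unchanged. So this tree has fewer heavy leaves than q. The same holds for q′, since deletion creates no heavy leaves. Hence some leaf ℓ is heavy in q but not in q′. The leaves labeled q[ℓ] in q therefore cannot all be labeled q′[ℓ] in q′, and q × q′ has more variables than q. A quotient has fewer than n variables, which bounds the number of updates.

Now suppose that q[i] = q[j] but p[i] ≠ p[j]. In q, relabel with y all leaves ℓ for which p[ℓ] = p[i]. The result is a quotient contained in split(q, i, j), so split(q, i, j) is accepted. Thus, when p[i] ≠ p[j], the while loop for (i, j) can end only with q[i] ≠ q[j]. Later products preserve this inequality. At the end, q[i] = q[j] holds exactly when p[i] = p[j]. ■

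### 3.6 Analysis

**Theorem 7** *Over an infinite alphabet, LEARN exactly identifies every target in OGT under the into-matching semantics. It uses one EQ, O(n²) SQ, and O(n³) time, where n is the size of the counterexample it receives.*

**Proof:** Shrink returns s° by Lemma 4. The filling pad(s°) is accepted by Lemma 3. Prune turns it into a quotient by Lemma 5, and Partition turns that into p° by Lemma 6. Since c does not occur in p, the output is p up to the names of variables and gaps.

Shrink asks O(n²) queries. Store pad(t) as a linked list of the opening and closing tags of t, with a block xⁿ between every two consecutive tags. Deleting a node of t removes two tags and two blocks, so each query is prepared and undone in O(n) time.

Pruning pad(s°) takes one query and constant time for each of its O(n²) variable leaves.

Partition makes O(n²) loop tests, on trees of size at most 2n. Each of its fewer than n updates takes O(n) queries and O(n²) time. Adding up gives the bounds. ■

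The other learning models of [4, Corollary 11] follow from the same algorithm.

**Corollary 8** *OGT is learnable in polynomial time from one positive example, or one EQ, together with either*

- *MQ, over an infinite alphabet, or*
- *EntMQ, over a finite or infinite alphabet.*

**Proof:** The proofs of Lemmas 3 and 5 remain valid, without Lemma 2, if "accepted" is read as "matched by p". The initial test of x is also valid under this reading. So it suffices to decide whether p matches each queried tree. With MQ, first rename the variables, one-to-one, to constants other than c and the labels of w. With EntMQ, ask directly.

Over a finite alphabet, treat c as a formal symbol and write distinct gaps for its occurrences in each EntMQ. The two proofs are unaffected, since they use only that these labels are not constants of p. A query with c at a leaf need not be asked. It is a filling that contains no quotient, so its answer is *no*. ■

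## 4 On the extension to ordered gapped forests

A *forest* is a finite set of patterns, and its language is the union of their languages. Theorem 13 of [4] asserts that forests are also learnable in polynomial time from EQ and SQ. The abstract of the conference version [5] claims this only for forests without repeated variables. We show that the unrestricted statement fails under Definition 1.

The proof is an adversary argument in the style of Angluin [2]. Using extra members of a union to make large queries useless is a device also found in [9, Theorem 5]. A related hardness result for unions of term trees is given in [8].

**Proposition 9** *Let k ≥ 2. A learner that asks EQ and SQ about forests can be forced to ask at least 2ᵏ − k − 2 queries, on a target of two patterns with total size 2k + 3 and with counterexamples of size at most 2k + 1.*

**Proof:** Let b = f(x₁, …, xₖ₊₁), with distinct variables. For S ⊆ {1, …, k} with |S| ≥ 2, let p(S) have root f and k leaf children, labeled x at the positions in S and a elsewhere. The candidate targets are the 2ᵏ − k − 1 forests {b, p(S)}. The tree e = f(a, …, a) with k leaves belongs to every candidate language, but not to L(b).

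We claim that if a pattern q satisfies L(q) ⊈ L(b), then some tree w(q) ∈ L(q) of size less than 2|q| belongs to at most one candidate. To build w(q), give each non-variable child of the root of q an extra leaf child with a new constant of its own. Then rename the variables and gaps, one-to-one, to further new constants.

We have w(q) ∉ L(b), since otherwise q would have root f and more than k children, giving L(q) ⊆ L(b). Suppose that p(S) matches w(q). Then the root of w(q) has exactly k children. Those at positions in S have identical subtrees, so they come from variables of q and are not labeled a. All the others are labeled a. Thus w(q) determines S, which proves the claim. Taking q = p(S) also shows that the candidate languages are distinct.

The adversary answers as follows.

- For SQ(H), it says *yes* if L(H) ⊆ L(b), and *no* otherwise.
- For EQ(H) with e ∉ L(H), it returns e.
- For EQ(H) with e ∈ L(H), it picks q ∈ H that matches e and returns w(q). Here |q| ≤ k + 1 and L(q) ⊈ L(b).

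By the claim, each answer excludes at most one candidate. The learner cannot stop while two candidates remain. ■

## 5 Conclusion

We have proved that OGT is learnable from one equivalence query and quadratically many subset queries. Padding hides the variables while the skeleton is learned. Once the skeleton is known, it forces variable leaves onto variable leaves, and a count of occurrences separates the variables. Like [4], we need an infinite alphabet for SQ and MQ. We leave open the case of a finite alphabet, and whether a subquadratic number of queries suffices.
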